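\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\hf}{\hat f}
\newcommand{\one}{\mathbf 1}

\title{Optional observations inflate $\alpha$ by a square root law,\\ also for suprema of empirical processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test planned for $n$ observations is repeated after each of $k=o(n)$ further ones. Mattner found the resulting level for asymptotically normal statistics having a second order expansion and a non-lattice linear part with three moments. We find it for the supremum of the empirical process over any Donsker class whose envelope has three moments, subject to a non-lattice condition if $k$ is bounded. The exponent three is sharp. Chi-square, Cram\'er--von Mises and Kolmogorov--Smirnov tests are covered for all $k=o(n)$. For Mattner's statistics we need only two moments and no exact calibration, and we also treat the binomial tests.

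The proof rests on a local limit theorem, on intervals of length $1/\sqrt n$, for such a supremum together with its maximizer. It uses convexity and exchangeability in place of Edgeworth expansions.
\end{abstract}

\section{Main result and examples}

\subsection{Introduction and main result}

Let $X_1,X_2,\ldots$ be independent observations with law $P$ on a measurable space $\cX$, and let the test for sample size $m$ reject if $T_m>c_m$. An experimenter who plans $n$ observations, but is prepared to add up to $k$ more until a rejection occurs, replaces the first of the probabilities
\[
 \alpha_n:=\P(T_n>c_n),\qquad
 \alpha_{n,k}:=\P\big(T_m>c_m\text{ for some }m\in\{n,\ldots,n+k\}\big)
\]
by the second. How large is the inflation $\rho_{n,k}:=\alpha_{n,k}/\alpha_n-1$?

The question goes back to Feller \cite{Feller} and Robbins \cite{Robbins}. Mattner \cite[Theorem~1.1]{Mattner} answered it, as $k/n\to0$, for $T_n=n^{-1/2}\sum_{i\le n}f_0(X_i)+\eta_n$ with
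\begin{equation}\label{expansion}
 \eta_n=\frac{\mu_1}{\sqrt n}+\frac1n\sum_{i\le n}f_1(X_i)
 +\frac1{n^{3/2}}\sum_{i<j\le n}f_2(X_i,X_j)+R_n .
\end{equation}
He assumes that $f_0,f_1,f_2$ have moments of orders $3$, $3/2$, $2+\delta$, that $f_0(X_1)$ is non-lattice, and that $\alpha_n=\alpha+o(n^{-1/2})$. His argument passes through an Edgeworth expansion. It does not reach the binomial tests, as he points out, or any statistic with a non-normal limit. Theorem~\ref{main} below contains his theorem. It replaces the single function $f_0$ by a supremum over a class of functions, and it allows any convergent sequence of critical values.

We write $Pf=\int f\dd P$ and $S_n(f)=\sum_{i\le n}f(X_i)$, with $S_0=0$. The norm and inner product of $L^2(P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\Phi,\phi$ are the standard normal distribution function and density. We call $f$ \emph{non-lattice} if $f(X_1)$ is not concentrated on a set $a+d\mathbb Z$.

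Throughout, $\cF$ is a countable $P$-Donsker class of measurable functions with $Pf=0$, not all null, whose envelope $F:=\sup_{f\in\cF}|f|$ is finite with $PF^2<\infty$. Its closure $K$ in $L^2(P)$ is then compact, and $S_n/\sqrt n$ converges in law to a centred Gaussian process $G$ with covariance $\langle f,g\rangle$ and continuous paths on $K$. We consider
\[
 T_n:=W_n+\eta_n,\qquad W_n:=\sup_{f\in\cF}\frac{S_n(f)}{\sqrt n},\qquad
 W:=\max_{f\in K}G(f),
\]
and write $\hf$ for the almost surely unique maximizer of $G$. The perturbation $\eta_n$ is a measurable function of $X_1,\ldots,X_n$. We call $(\eta_n)$ \emph{admissible} if $\eta_n\to0$ in probability and if, for some symmetric functions $\eta_n^\circ$ of $X_1,\ldots,X_n$ and every $\epsilon>0$,
\begin{align}
 \P\Big(\max_{n\le m\le n+k}|\eta_m-\eta_n|>\epsilon\sqrt{k/n}\Big)&=o\big(\sqrt{k/n}\big)
 &&(k/n\to0),\label{slow}\\
 \P\big(|\eta_n-\eta_n^\circ|>\epsilon/\sqrt n\big)&=o(1/\sqrt n)&&(n\to\infty).\label{sym}
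\end{align}
Mattner's perturbations \eqref{expansion} are admissible, see Subsection~\ref{discussion}.

\begin{thm}\label{main}
Let $(\eta_n)$ be admissible, let $c_n\to c\in\R$, and put $\alpha:=\P(W>c)$. Assume one of the following:
\begin{itemize}
\item[\rm(A)] $\cF=\{f_0\}$ with $\|f_0\|=1$;
\item[\rm(B)] $c>0$, $\inf_{f\in\cF}\|f\|>0$, and $\P(|\eta_n|>\epsilon)=o(n^{-1/2})$ for every $\epsilon>0$;
\item[\rm(C)] $c>0$, $PF^3<\infty$, and $\eta_n=0$.
\end{itemize}
Then there are $p\in{]0,\infty[}$ and a probability measure $\nu$ on $K\setminus\{0\}$ such that
\begin{equation}\label{sigma}
 \sigma_\delta:=\frac1{2\delta}\,\P\big(|W-c|\le\delta,\ \hf\in\cdot\,\big)
 \longrightarrow p\,\nu\quad\text{weakly on }K\qquad(\delta\downarrow0).
\end{equation}
Moreover,
\begin{equation}\label{general}
 \alpha_{n,k}=\int\E\max_{0\le\ell\le k}\Big(\alpha_{n+\ell}+\frac p{\sqrt n}\,S_\ell(f)\Big)\,\nu(\mathrm df)
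 +o\Big(\sqrt{\frac kn}\,\Big)\qquad\Big(\frac kn\to0\Big)
\end{equation}
in each of these situations:
\begin{itemize}
\item[\rm(i)] $k\to\infty$;
\item[\rm(ii)] $\nu$-almost every $f$ is non-lattice;
\item[\rm(iii)] {\rm(A)} holds and $\eta_n=0$.
\end{itemize}
If in addition $\alpha_n=\alpha+o(n^{-1/2})$, or if $c_n=c+o(n^{-1/2})$ in situation {\rm(i)} or {\rm(ii)}, then
\begin{align}
 \rho_{n,k}&=\frac p{\alpha\sqrt n}\sum_{\ell=1}^k\frac1\ell\int\E\big(S_\ell(f)\big)_+\,\nu(\mathrm df)
 +o\Big(\sqrt{\frac kn}\,\Big)&&\Big(\frac kn\to0\Big),\label{kac}\\
 \rho_{n,k}&\sim2h\sqrt{\frac kn},\qquad h:=\frac p{\alpha\sqrt{2\pi}}\int\|f\|\,\nu(\mathrm df)
 &&\Big(\frac kn\to0,\ k\to\infty\Big).\label{large}
\end{align}
\end{thm}

Thus $p$ is the density of $W$ at $c$, and $\nu$ is the law of $\hf$ given $W=c$. In case (A) we have $p=\phi(c)$, $\nu$ is the point mass at $f_0$, and \eqref{kac} and \eqref{large} are Mattner's two formulas. His moment orders $(3,\,3/2,\,2+\delta)$ are lowered to $(2,\,1,\,3/2+\delta)$, and \eqref{large} no longer needs a non-lattice condition.

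For $k=1$, the inflation comes from samples for which $T_n$ lies within about $1/\sqrt n$ of the critical value. The Donsker property supplies no approximation of that accuracy. Indeed, even for norms of sums of bounded random vectors, the Kolmogorov distance to the limit can decay arbitrarily slowly \cite{RT}. Nevertheless a local limit theorem holds. Let $\hf_n\in\cF$ be any measurable symmetric function of $X_1,\ldots,X_n$ with
\begin{equation}\label{argmax}
 S_n(\hf_n)\ge\sup_{f\in\cF}S_n(f)-\frac1n,
\end{equation}
for instance the first such element in an enumeration of $\cF$.

\begin{thm}\label{local}
Under the assumptions of Theorem~\ref{main}, let $I_n$ be intervals whose endpoints tend to $c$ and whose lengths satisfy $\sqrt n\,|I_n|\to\infty$. Then
\begin{equation}\label{llt}
 \frac1{|I_n|}\,\P\big(T_n\in I_n,\ \hf_n\in\cdot\,\big)\longrightarrow p\,\nu
 \quad\text{weakly on }K.
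\end{equation}
If $\nu$-almost every $f$ is non-lattice, then $\liminf\sqrt n\,|I_n|>0$ suffices.
\end{thm}

The Kolmogorov--Smirnov classes consist entirely of lattice functions, but behave as in the non-lattice case.

\begin{lem}\label{KS}
Let $P$ be uniform on $[0,1]$, let $f_t:=\one_{[0,t]}-t$, and let $\cF$ consist of the $f_t$, or of the $\pm f_t$, with rational $t\in[0,1]$. If $c>0$ and $\eta_n=0$, then all conclusions of Theorem~\ref{main} for situation {\rm(ii)} hold.
\end{lem}

The proofs are in Subsections~\ref{prooflocal}, \ref{proofmain} and \ref{proofKS}.

\subsection{Various remarks}

\emph{Earlier work.} We know of no later extension of \cite[Theorem~1.1]{Mattner}. From that paper we take the approximation of $T_m-T_n$ by an independent random walk and the use of Kac's formula. Condition \eqref{slow} is the conclusion of its main lemma, and is a quantitative relative of the slow change condition of nonlinear renewal theory \cite{LS}. Corrected diffusion approximations, such as those of Keener \cite{Keener} and of Denisov, Tarasov and Wachtel \cite{DTW}, give refined boundary crossing results over long horizons, but concern a single real random walk.

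For one function and $\eta_n=0$, Theorem~\ref{local} is contained in the classical local limit theorems, see Stone \cite{Stone}. Penrose and Peres \cite{PP} and R\"ollin and Ross \cite{RR} deduce local limit theorems from distributional approximations, using respectively an independent sum within the statistic and smoothness estimates for integer-valued variables. For quadratic statistics with enough nonzero eigenvalues, Bentkus and G\"otze \cite{BG} approximate the distribution function to order $1/n$. The density of $W$ was studied by Tsirelson \cite{Tsirelson}. We have not found a local limit theorem for general Donsker classes in the literature.

Our upper bounds for probabilities of short intervals, in Lemma~\ref{anti}, follow the idea of Stein's concentration inequalities, see Chen and Shao \cite{CS}. For maxima of sums of bounded vectors, Chernozhukov, Chetverikov, Kato and Koike \cite[Lemma~1]{CCKK} use convexity to obtain a related bound in terms of the expected maximum. The exact asymptotics require in addition Lemmas~\ref{stable} and \ref{structure}.

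\medskip
\emph{The exponent $3$ in {\rm(C)} cannot be lowered.} Let $E_1,E_2,\ldots\subset\cX$ be independent under $P$, with $P(E_j)=j8^{-j}$, and let $\cF$ consist of the functions
\[
 g_j:=\frac{c\,2^j}{1-j2^{-j}}\,\big(\one_{E_j}-j8^{-j}\big).
\]
For $2\le q<3$ we have $PF^q\le\sum_jP|g_j|^q<\infty$. In particular $\cF$ is Donsker, by the central limit theorem in $\ell^2$. Let $n=4^j$. With probability $\sim j/\sqrt n$, exactly one of $X_1,\ldots,X_n$ lies in $E_j$. Then $S_n(g_j)/\sqrt n=c$ and $S_{n+1}(g_j)/\sqrt{n+1}\ge c-O(1/n)$. Take $c_m=c$ for even $m$ and $c_m=c-m^{-3/4}$ for odd $m$. Independence of the $g_i$ gives
\[
 \alpha_{n,1}-\alpha_n\ge\big(1-\alpha+o(1)\big)\,j/\sqrt n .
\]
Hence for $k=j$ the inflation is not even $O(\sqrt{k/n})$.

\medskip
\emph{The condition $\eta_n=0$ in {\rm(iii)} cannot be dropped.} Let $X_i=(Y_i,U_i)$, where $Y_i$ is a fair sign and $U_i$ is independent of it and uniform on $[-1,1]$. Take $f_0(y,u)=y$, $\eta_n=U_n/n$ and $c_n=0$. This randomized sign test has $\alpha_n=1/2$, and $(\eta_n)$ is admissible. For even $n$,
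\[
 \alpha_{n,2}-\alpha_n=\tfrac5{16}\P(S_n(f_0)=0)+\tfrac18\P(S_n(f_0)=-2)\sim\tfrac78\,\phi(0)/\sqrt n,
\]
whereas \eqref{general} would give the factor $3/4$ in place of $7/8$.

\subsection{Examples}

\subsubsection{The binomial test}
Let the $X_i$ be Bernoulli variables with parameter $\theta\in{]0,1[}$, and put $N_\ell:=X_1+\ldots+X_\ell$. Consider non-randomized tests rejecting for large $N_m$, with levels $\alpha_m\to\alpha\in{]0,1[}$. Situation (iii) gives, with $c=\Phi^{-1}(1-\alpha)$,
\[
 \alpha_{n,k}=\E\max_{0\le\ell\le k}\Big(\alpha_{n+\ell}+\phi(c)\frac{N_\ell-\ell\theta}{\sqrt{n\theta(1-\theta)}}\Big)
 +o\big(\sqrt{k/n}\big).
\]
For the usual critical values we have $\alpha_m=\alpha+O(m^{-1/2})$, so that \eqref{large} follows as well.

\subsubsection{The $t$-test for a population with finite variance}
Let $X_1$ be non-lattice with mean $0$ and, after rescaling, variance $1$. Put $f_0(x)=x$ and $v_n^2:=n^{-1}\sum_{i\le n}X_i^2$. The one-sided $t$-test with Student quantile $q_n$ rejects iff $W_n>c_nv_n$, where
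\[
 c_n=q_n\sqrt{n/(n-1+q_n^2)}=\Phi^{-1}(1-\alpha)+O(1/n).
\]
So we take $\eta_n:=c_n(1-v_n)$, which is symmetric and tends to $0$. The event $1/2\le v_n\le n^{1/3}$ fails with probability $o(n^{-1/2})$. On it,
$|\eta_m-\eta_n|\le C|v_m^2-v_n^2|+Cn^{-2/3}$ for $m\ge n$. Since $v_n^2-1$ has the form \eqref{expansion} with the integrable function $f_1(x)=x^2-1$, condition \eqref{slow} holds. Thus \eqref{kac} holds with $p=\phi(c)$, although $X_1$ need not have any moment beyond the second.

\subsubsection{Chi-square and other quadratic tests}
Here and in the next example we use the limiting critical value $c$ or, where they exist, critical values of exact level $\alpha$.

Pearson's statistic for $d+1\ge3$ cells of positive probability is $W_n^2$, where $K$ is the unit sphere in the $d$-dimensional space of centred functions on the cells. Here $p$ is the $\chi_d$-density at $c$ and $\nu$ is uniform on $K$. The ratio $(f(3)-f(1))/(f(2)-f(1))$ is irrational for almost every $f$, so we are in situation (ii). For three cells, $h=\sqrt{\pi^{-1}\log(1/\alpha)}$, which is about $0.98$ for $\alpha=0.05$.

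Case (C) also covers $W_n=\|n^{-1/2}\sum_{i\le n}\Psi(X_i)\|_{\mathcal H}$ for every centred, non-null $\Psi$ with values in a separable Hilbert space $\mathcal H$ and three moments. The Cram\'er--von Mises and Anderson--Darling statistics are the squares of such norms, with $P$ uniform on $]0,1[$ and $\Psi$ continuous. Every $f\in K\setminus\{0\}$ is then continuous and nonconstant, so (ii) applies again.

\subsubsection{The Kolmogorov--Smirnov tests}
Lemma~\ref{KS} covers the one-sided and the two-sided test. In the one-sided case $\alpha=e^{-2c^2}$. The joint density of the maximum of a Brownian bridge and its location, obtained from \cite[Section~2.8]{KaSh}, shows that $p\nu$ is the image under $t\mapsto f_t$ of
\[
 \sqrt{\frac2\pi}\,\frac{c^2}{(t(1-t))^{3/2}}\exp\Big(-\frac{c^2}{2t(1-t)}\Big)\dd t .
\]
We have $P(f_t)_+=\|f_t\|^2=t(1-t)$. The substitutions $t=\sin^2(s/2)$ and $t=1/(1+e^{-s})$ respectively give
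\[
 \sqrt n\,\rho_{n,1}\to2c^2\,\frac{1-\Phi(2c)}{\phi(2c)},\qquad
 h=\frac2\pi\,c^2e^{c^2}\mathrm K_0(c^2),
\]
where $\mathrm K_0$ is the modified Bessel function. For $\alpha=0.05$ these numbers are about $1.08$ and $0.91$. So one optional observation inflates the level of this test by about $108/\sqrt n$ per cent.

\section{Auxiliary results and proofs}

From now on the assumptions of Theorem~\ref{main} are in force. We put
\[
 r:=\sqrt{k/n},\qquad Z_n:=\sqrt n\,W_n,\qquad S_{n,m}:=S_m-S_n,\qquad \cA_n:=\sigma(X_1,\ldots,X_n).
\]
We write $\|\cdot\|_\cF$ for the supremum norm over $\cF$, $\|\cdot\|_1$ for the norm of $L^1(P)$, and $\E[U;E]$ for $\E(U\one_E)$. Maxima over $m$ run over $n<m\le n+k$. Unless stated otherwise, limits refer to $r\to0$, and constants $C$ do not depend on $n$ or $k$.

After collecting consequences of the assumptions, we show in Lemma~\ref{stable} that new observations hardly move the maximizer when $T_n$ is near $c$. We then bound the local law of $T_n$, identify its limit points, and deduce the results of Section~1.

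\subsection{Discussion of the assumptions}\label{discussion}

Let $\eta_n$ be as in \eqref{expansion}. Suppose that $f_1$ is integrable and centred, that $f_2$ is symmetric with $\E(f_2(X_1,X_2)\,|\,X_1)=0$ and $\E|f_2(X_1,X_2)|^{3/2+\delta}<\infty$ for some $\delta>0$, and that
\[
 \sup_{t\ge1}t\,\P(|R_n|>t\epsilon/\sqrt n)=o(n^{-1/2})\qquad\text{for every }\epsilon>0.
\]
Then \eqref{slow} is the assertion of \cite[Lemma~2.1]{Mattner} with $f_0=0$, and \eqref{sym} holds with $\eta_n^\circ=\eta_n-R_n$. By \cite[Lemma~2.2]{Mattner}, the double sum in \eqref{expansion} has absolute moment $O(n^2)$ of order $3/2$. Together with the law of large numbers this gives $\eta_n\to0$ in probability. Hence $(\eta_n)$ is admissible, and Mattner's theorem is a special case of (A) and (ii).

We use the following standard consequences of the Donsker property, see \cite[Sections 2.3 and 3.2]{vdVW}. First, $\E\|S_n\|_\cF=O(\sqrt n)$. Second, with $\sup\emptyset:=0$,
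\begin{equation}\label{equi}
 \lim_{\kappa\downarrow0}\limsup_{n\to\infty}\E V_n(\kappa)=0,\qquad
 V_n(\kappa):=\sup_{f\in\cF,\ \|f\|\le\kappa}|S_n(f)|/\sqrt n .
\end{equation}
Third, $(W_n,\hf_n)$, and hence $(T_n,\hf_n)$, converges in law to $(W,\hf)$.

The variables $\|S_n\|_\cF^2/n$ are uniformly integrable. Indeed, $\|S_n\|_\cF-\E\|S_n\|_\cF$ is a sum of $n$ martingale differences bounded in absolute value by $F(X_i)+PF$, see \cite[Section~6.3]{LT}. Truncate these at a large constant and recentre them. After division by $\sqrt n$, one part of the sum is bounded in $L^4$ and the other is uniformly small in $L^2$. Doob's inequality now gives
\begin{equation}\label{doob}
 \E\max_{\ell\le k}\|S_\ell\|_\cF^2\le Ck .
\end{equation}

Finally, $t\mapsto\P(M\le t)$ is log-concave for every measurable convex function $M$ of a Gaussian vector \cite{Borell}. Centred balls in $C(K)$ have positive Gaussian measure, so $\P(W\le t)>0$ for $t>0$. Also $\P(W\le t)<1$, since $K\ne\{0\}$. Thus on $]0,\infty[$ the distribution function of $W$ is continuous and has a strictly positive right derivative. In case (A) this holds on all of $\R$.

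\subsection{The main lemma}

Put
\begin{align*}
 \Delta&:=\frac1r\max_m\Big|T_m-T_n-\frac{S_{n,m}(\hf_n)}{\sqrt n}\Big|,\\
 J&:=\|\hf_{n+1}-\hf_n\|_1+\big(|\hf_{n+1}(X_{n+1})-\hf_n(X_{n+1})|\wedge2\big).
\end{align*}
The variable $J$ is bounded by a constant.

\begin{lem}\label{stable}
For every $\epsilon>0$,
\begin{gather}
 \P(\Delta>\epsilon)=O(r),\qquad \P\big(\max_m|T_m-T_n|>\epsilon\big)=o(r),\label{global}\\
 \lim_{\delta\downarrow0}\limsup_{r\to0}\ \frac1r\,\P(\Delta>\epsilon,\ |T_n-c|\le\delta)=0.\label{locD}
\end{gather}
For $k=1$ we also have $\E(\Delta\wedge\sqrt n)\to0$ and
\begin{equation}\label{locJ}
 \E J=O(n^{-1/2}),\qquad
 \lim_{\delta\downarrow0}\limsup_{n\to\infty}\sqrt n\,\E[J;\,|T_n-c|\le\delta]=0 .
\end{equation}
\end{lem}

\begin{proof}
Let $N:=n+k$, and consider the nonnegative variables
\[
 D_m:=Z_m-S_m(\hf_n),\qquad D':=Z_n-S_n(\hf_N),\qquad H:=D_N+D'.
\]
In case (A) they vanish. We first estimate $H$, and then bound $\Delta$ and $J$ in terms of it.

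\emph{Estimate of $H$.} Put $A:=S_{n,N}(\hf_N)$ and $B:=S_{n,N}(\hf_n)$. By \eqref{argmax},
\[
 0\le H-(A-B)\le2/n,\qquad |Z_N-Z_n-B|\le H+1/n .
\]
Let $g\ge0$ be bounded with two bounded derivatives. Symmetry and independence give, respectively,
\begin{equation}\label{exch}
 \E[g(W_N)A]=\frac kN\,\E[g(W_N)S_N(\hf_N)],\qquad \E[g(W_n)B]=0 .
\end{equation}
Taking $g=1$ shows that
\begin{equation}\label{EH}
 \E H=O(k/\sqrt n).
\end{equation}
Thus $H/\sqrt k\to0$ in $L^1$. The convergence holds in $L^2$ too, by uniform integrability, since $H\le2\|S_{n,N}\|_\cF+2/n$. It follows that
\[
 \frac{A-B}{\sqrt k}\to0\quad\text{and}\quad\frac{W_N-W_n}r-\frac B{\sqrt k}\to0\qquad\text{in }L^2 .
\]
The variables $B^2/k$ are uniformly integrable, and $\E(B^2\,|\,\cA_n)=k\|\hf_n\|^2$. Therefore
\[
 \frac{\sqrt n}k\,\E\big[(g(W_N)-g(W_n))A\big]=\E\big[g'(W_n)\|\hf_n\|^2\big]+o(1).
\]
Together with \eqref{exch}, this yields
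\[
 \frac{\sqrt n}k\,\E[g(W_n)H]\longrightarrow\E\big[g(W)W-g'(W)\|\hf\|^2\big].
\]
By Lemma~\ref{gauss} below, the limit is $\int g\dd\lambda$ for a finite measure $\lambda$ without atoms in $]0,\infty[$. Choose $g$ between the indicators of $[c-2\delta,c+2\delta]$ and $[c-3\delta,c+3\delta]$. In cases (B) and (C), and trivially in case (A), we obtain
\begin{equation}\label{locH}
 \lim_{\delta\downarrow0}\limsup_{r\to0}\frac{\sqrt n}k\,\E[H;\,|W_n-c|\le2\delta]=0 .
\end{equation}

\emph{Estimate of $\Delta$.} Let
\[
 \Theta:=\frac1r\max_m|\eta_m-\eta_n|+\frac r{\sqrt n}\max_m|Z_m|+\frac1n .
\]
By \eqref{slow} and \eqref{doob}, $\P(\Theta>\epsilon)=o(r)$ for every $\epsilon>0$. Since $0\le n^{-1/2}-m^{-1/2}\le r^2/\sqrt n$,
\[
 \max_m|T_m-T_n|\le\frac{\max_m\|S_{n,m}\|_\cF}{\sqrt n}+r\Theta,\qquad
 \Delta\le\frac{\max_mD_m}{\sqrt k}+\Theta .
\]
The first inequality proves the second part of \eqref{global}. Given $\cA_n$, the sequence $(D_m)_{m\ge n}$ is a nonnegative submartingale. So for $E\in\cA_n$,
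\[
 \P(\{\Delta>2\epsilon\}\cap E)\le\frac{\E[H;E]}{\epsilon\sqrt k}+\P(\Theta>\epsilon).
\]
Now \eqref{EH} gives the first part of \eqref{global}, and \eqref{locH} gives \eqref{locD}. For the latter we use that $H=0$ in case (A), and that $\P(|T_n-W_n|>\delta)=o(n^{-1/2})$ otherwise. For $k=1$,
\[
 \E(\Delta\wedge\sqrt n)\le\E H+\epsilon+\sqrt n\,\P(\Theta>\epsilon)=\epsilon+o(1).
\]

\emph{Estimate of $J$.} Let $k=1$. For $y\in\cX$, let $D(y)$ be the value that $D_{n+1}$ would take if $X_{n+1}$ were $y$:
\[
 D(y):=\sup_{f\in\cF}\big(S_n(f)+f(y)\big)-S_n(\hf_n)-\hf_n(y)\ \ge0.
\]
Inserting $f=\hf_{n+1}$ gives $\hf_{n+1}(y)-\hf_n(y)\le D(y)+D'$ for every $y$. The left side has $P$-integral zero, so
\[
 \|\hf_{n+1}-\hf_n\|_1=2P(\hf_{n+1}-\hf_n)_+\le2\,\E(D_{n+1}\,|\,\cA_n)+2D' .
\]
Also $|A-B|\le H+2/n$. Hence $\E(J\,|\,\cA_n)\le3\,\E(H\,|\,\cA_n)+2/n$. Since $J$ is bounded, \eqref{locJ} follows from \eqref{EH} and \eqref{locH} as before.
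\end{proof}

It remains to supply the Gaussian fact used in this proof.

\begin{lem}\label{gauss}
There is a finite measure $\lambda$ on $\R$, without atoms in $]0,\infty[$, such that
$\E[g(W)W-g'(W)\|\hf\|^2]=\int g\dd\lambda$
for all bounded $g\ge0$ with two bounded derivatives.
\end{lem}

\begin{proof}
Let $f^1,f^2,\ldots$ denote the coordinates of $f$ in an orthonormal basis of the closed span of $K$. We may take $G(f)=\sum_j\xi_jf^j$ with independent standard normal $\xi_j$. The series converges in $C(K)$ almost surely and in mean, by the It\^o--Nisio theorem \cite[Chapters 2 and 3]{LT}.

Fix the $\xi_i$ with $i\ne j$, and let $w_j(s)$ be the value of $W$ when $\xi_j=s$. This function is convex and Lipschitz. Its one-sided derivatives are the least and the greatest value of $f^j$ over all maximizers $f$. Almost surely, each $w_j$ is differentiable at $\xi_j$. This confirms that $\hf$ is unique and shows that $\hf^j=w_j'(\xi_j)$. Integration by parts gives
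\[
 \E\big[g(W)\xi_j\hf^j-g'(W)(\hf^j)^2\big]=\E\int g(w_j(s))\,\phi(s)\,w_j''(\mathrm ds)=:\int g\dd\lambda_j .
\]
Summation over $j$ proves the identity with $\lambda=\sum_j\lambda_j$, whose total mass is $\E W$.

Let $t>0$. It suffices to show that almost surely $w_j''$ does not charge the set $\{w_j=t\}$. The function $M:=\inf_sw_j(s)$ is convex in $\xi$ and satisfies $M\le W$. So $\P(M\le\cdot)$ is log-concave and positive on $]0,\infty[$, whence $\P(M=t)=0$. If $M>t$, the set is empty. If $M<t$, it consists of the finite endpoints of the interval $\{w_j\le t\}$. We treat the right endpoint $s^*$; the left one is analogous.

Let $i\ne j$. As a function of $\xi_i$ alone, $s^*$ is concave on the open interval where $M<t$. It is there either identically infinite, or finite and differentiable outside a countable set. By Fubini's theorem, all partial derivatives $\partial_is^*$ exist almost surely on $\{M<t,\ s^*<\infty\}$.

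On this event, let $f$ be any maximizer for $\xi_j=s^*$. Then $f^j>0$, because $w_j<t$ somewhere to the left of $s^*$. If $\xi_i$ is changed by a small amount $a$ and $s^*$ thereby changes by $b$, the maximum stays equal to $t$, so that $af^i+bf^j\le0$. Using both signs of $a$, we find $f^i=-f^j\partial_is^*$ for all $i\ne j$. Hence any two maximizers are positive multiples of each other. The linear function $G$ takes the same value $t\ne0$ at both, so they coincide. Thus $w_j$ is differentiable at $s^*$, and $w_j''(\{s^*\})=0$.
\end{proof}

\subsection{Proof of Theorem \ref{local}}\label{prooflocal}

In this subsection we use Lemma~\ref{stable} only for $k=1$. Its proof then needs \eqref{slow} only for $k=1$, so by \eqref{sym} it applies also to $W_n+\eta_n^\circ$. Again by \eqref{sym}, Lemmas~\ref{anti} and \ref{structure} carry over from $W_n+\eta_n^\circ$ to $T_n$. In proving them we may therefore assume that $T_n$ is symmetric.

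Let $\tau(y):=(-1)\vee(y\wedge1)$. We use two families $(e_f)_{f\in\cF}$ of bounded centred functions:
\[
 e_f=\tau\circ f-P(\tau\circ f)\qquad\text{and}\qquad e_f=u(f)\,e .
\]
In the second, $e$ is bounded with $Pe=0$, and $u$ is Lipschitz on $K$ for $\|\cdot\|_1$. For both families, $|e_{\hf_{n+1}}(X_{n+1})-e_{\hf_n}(X_{n+1})|\le CJ$. If $\psi$ is a bounded symmetric function of $X_1,\ldots,X_{n+1}$, then symmetry gives, as in \eqref{exch},
\begin{equation}\label{flux}
 \sqrt n\,\big|\E[\psi\,e_{\hf_n}(X_{n+1})]\big|
 \le\E\Big[|\psi|\sup_{f\in\cF}\frac{|S_{n+1}(e_f)|}{\sqrt n}\Big]+C\sqrt n\,\E[|\psi|J].
\end{equation}
For the first family the supremum is bounded in $L^1$, by symmetrization and the contraction principle \cite[Lemma~6.3 and Theorem~4.12]{LT}. For the second it is bounded in $L^2$.

Given $t\in\R$, we abbreviate
\[
 Y:=\sqrt n\,(T_n-t),\qquad Y':=\sqrt n\,(T_{n+1}-t),\qquad B:=\hf_n(X_{n+1}),
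\]
so that $|Y'-Y-B|=\Delta$.

\begin{lem}\label{anti}
There is $\delta_0>0$ such that
\[
 \omega(\kappa):=\limsup_{n\to\infty}\sup_{|t-c|\le\delta_0}\sqrt n\,\P\big(|T_n-t|\le n^{-1/2},\ \|\hf_n\|<\kappa\big)
\]
satisfies $\omega(\infty)<\infty$ and $\omega(\kappa)\to0$ as $\kappa\downarrow0$.
\end{lem}

\begin{proof}
\emph{Cases {\rm(A)} and {\rm(B)}.} Here $0\notin K$, so it suffices to bound
\[
 Q_n:=\sup_{t\in\R}\sqrt n\,\P(|T_n-t|\le n^{-1/2}).
\]
By compactness, $v:=\min_{f\in K}\operatorname{Var}_P(\tau\circ f)\in{]0,1]}$. Let $\zeta(y):=2\tau(y/2)$ and use the first family $(e_f)$. The covariance $P[\zeta(y+f)e_f]$ is nonnegative for every $y$, because both factors are nondecreasing functions of $f$. For $|y|\le1$ it is at least $v$, because $\zeta(y+\cdot)-\tau$ is then nondecreasing too. Conditioning on $\cA_n$, we get for $0<\epsilon\le1$
\begin{align*}
 v\,\P(|Y|\le1)&\le\E[\zeta(Y+B)e_{\hf_n}(X_{n+1})]\\
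 &\le\big|\E[\zeta(Y')e_{\hf_n}(X_{n+1})]\big|+8\,\P(\Delta>\epsilon)+2\epsilon\,\P(|Y'|\le3).
\end{align*}
By \eqref{flux}, \eqref{locJ} and \eqref{global}, this gives $vQ_n\le C_\epsilon+10\epsilon Q_{n+1}$. Choosing $\epsilon=v/20$ yields $Q_n\le C+Q_{n+1}/2$. Iteration and the trivial bound $Q_{n+j}\le\sqrt{n+j}$ show that $Q_n\le2C$.

\emph{Case {\rm(C)}.} Let $\cF'\subset\cF$ be nonempty, $Z'_n:=\sup_{f\in\cF'}S_n(f)$, and $v':=\inf_{f\in\cF'}P[(f_+\wedge1)^2]$. We claim that for $s\ge0$
\begin{equation}\label{conc}
 v'\,\P(s\le Z'_n\le s+3)\le\frac4{n+1}\,\E[Z'_{n+1};\,Z'_{n+1}>s].
\end{equation}
To see this, let $\zeta(z):=(z-s)_+\wedge4$, and let $g_n,g_{n+1}\in\cF'$ be symmetric maximizers up to an error $\epsilon$. The increment $U:=Z'_{n+1}-Z'_n$ satisfies
\[
 g_n(X_{n+1})-\epsilon\le U\le g_{n+1}(X_{n+1})+\epsilon .
\]
As in \eqref{exch}, it follows that $\E[(\zeta(Z'_{n+1})-\zeta(Z'_n))U]$ is at most the right side of \eqref{conc} plus $8\epsilon$. The integrand is nonnegative. On $\{s\le Z_n'\le s+3\}$ it is at least
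$(U_+\wedge1)^2\ge(g_n(X_{n+1})_+\wedge1)^2-2\epsilon$. Conditioning on $\cA_n$ and letting $\epsilon\downarrow0$ proves \eqref{conc}.

We apply \eqref{conc} to the nonempty classes $\cF_j:=\{f\in\cF:2^{-j-1}<\|f\|\le2^{-j}\}$. By the Cauchy--Schwarz inequality,
\[
 \|f\|^4\le\|f\|_1\,PF^3,\qquad \tfrac12\|f\|_1=Pf_+\le\|f_+\wedge1\|\,\|1+F\| .
\]
Hence $v'\ge2^{-8j}/C$ for $\cF'=\cF_j$. Take $\delta_0:=c/4$, $|t-c|\le\delta_0$ and $s=t\sqrt n-2$. For large $n$, uniformly in $t$ and $j$, \eqref{argmax} and \eqref{conc} give
\begin{equation}\label{shell}
 \sqrt n\,\P(|Y|\le1,\ \hf_n\in\cF_j)\le C\,2^{8j}\,\P\big(V_{n+1}(2^{-j})>c/2\big)^{1/2}.
\end{equation}

Next we show that there are $a,\kappa_0>0$ with
\begin{equation}\label{tail}
 \P(V_n(\kappa)>c/2)\le e^{-a/\kappa^2}+o(n^{-1/2})\qquad\text{uniformly in }\kappa\le\kappa_0 .
\end{equation}
We use the following case of the Fuk--Nagaev inequality of Einmahl and Li \cite[Theorem~4 of the arXiv version]{EL}. If $\Sigma$ is a sum of independent centred vectors $U_i$ in a separable Banach space, and $\Lambda$ is the supremum of the variances of the functionals of norm at most one applied to $\Sigma$, then
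\[
 \P(\|\Sigma\|\ge2\E\|\Sigma\|+x)\le e^{-x^2/(3\Lambda)}+Cx^{-4}\textstyle\sum_i\E\|U_i\|^4\qquad(x>0),
\]
with an absolute constant $C$. It extends to countable classes of functions through their finite subclasses.

Replace each $f$ by the centred version of $f\one_{\{F\le\sqrt n\}}$. This changes $V_n(\kappa)$ by $o(1)$ in mean, and also by $o(1)$ outside an event of probability at most $nP(F>\sqrt n)=o(n^{-1/2})$. By \eqref{equi}, we can choose $\kappa_0$ with $\E V_n(\kappa_0)\le c/20$ for large $n$. Apply the inequality with $x=c\sqrt n/4$ and $\Lambda\le n\kappa^2$. Since $P(F^4\one_{\{F\le\sqrt n\}})=o(\sqrt n)$, we obtain \eqref{tail}.

By \eqref{tail}, the event $\{|Y|\le1,\ \|\hf_n\|\le1/\log n\}$ has probability $o(n^{-1/2})$. In the sum of \eqref{shell} over $1/\log n<2^{-j}\le\kappa_0$, the remainder in \eqref{tail} contributes $O(n^{-1/4}\log^8n)$. Thus for $2\kappa\le\kappa_0$,
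\[
 \omega(\kappa)\le C\sum_{j:\,2^{-j}<2\kappa}2^{8j}\exp(-a4^j/2),
\]
which tends to $0$ with $\kappa$. The finitely many remaining classes $\cF_j$ contribute $O(1)$ by \eqref{shell}, so $\omega(\infty)<\infty$.
\end{proof}

Define measures on $\R\times K$ by
\[
 \mu_{n,k}^t:=\frac1r\,\P\Big(\Big(\frac{T_n-t}r,\hf_n\Big)\in\cdot\,\Big).
\]
Let $t\to c$. By Lemma~\ref{anti}, the masses of the sets $[x,x+1]\times K$ are eventually bounded, uniformly in $|x|\le\delta_0/(2r)$. Since the total mass is $1/r$, it follows that
\begin{equation}\label{tight}
 \limsup\int_{|x|>L}x^{-2}\dd\mu_{n,k}^t\le C/L\qquad(L\ge1).
\end{equation}

For $f\in K\setminus\{0\}$, let $\Gamma_f$ be the closed subgroup of $\R$ generated by the differences of support points of $f(X_1)$. If $f$ is non-lattice, then $\Gamma_f=\R$ and we put $d(f):=0$. Otherwise $\Gamma_f=d(f)\mathbb Z$ with $d(f)>0$.

\begin{lem}\label{structure}
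The limit $\sigma=p\nu$ in \eqref{sigma} exists as stated. If $t_n\to c$, then every vague limit point of $(\mu_{n,1}^{t_n})$ has the form $\mu_f(\mathrm dx)\,\sigma(\mathrm df)$, where for $\sigma$-almost every $f$
\begin{equation}\label{period}
 \mu_f(]y,y+a])=a\qquad(y\in\R,\ 0<a\in\Gamma_f).
\end{equation}
\end{lem}

\begin{proof}
Pass to a subsequence along which $\mu_{n,1}^{t_n}$ converges vaguely to some $\mu$; such subsequences exist by Lemma~\ref{anti}. That lemma also shows that $\mu(\R\times\{0\})=0$. By the portmanteau theorem, $\sigma_\delta(\|f\|<\kappa)\le\omega(\kappa)/2$ for small $\delta$. So the $\sigma_\delta$ have bounded masses, and none of their limit points charges $0$. Let $\sigma$ be such a limit point.

Take $\theta\in C_c(\R)$, supported in $[-R,R]$, and put
\[
 \bar\theta:=\int\theta,\qquad\zeta(y):=\int_{-\infty}^y\theta,\qquad
 \zeta_\delta(w):=\frac{\bar\theta}{2\delta}\big((w-c+\delta)_+\wedge2\delta\big).
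\]
Let $t=t_n$ and $U:=u(\hf_n)e(X_{n+1})$, with $u,e$ as in the second family above. Then $U$ is bounded and $\E(U\,|\,\cA_n)=0$. We compute the covariance of $U$ with $\zeta(Y')$ and with $\zeta_\delta(T_{n+1})$, and then show that the results agree as $\delta\downarrow0$.

\emph{The scale $1/\sqrt n$.} We have $\sqrt n\,\E|\zeta(Y')-\zeta(Y+B)|\to0$. Indeed, on $\{|T_n-c|>\delta\}$ the difference vanishes for large $n$, unless $|T_{n+1}-T_n|>\delta/2$ or $|B|>\delta\sqrt n/2$; these events have probability $o(n^{-1/2})$. The event $\{|T_n-c|\le\delta,\ \Delta>\epsilon\}$ is controlled by \eqref{locD}. On $\{\Delta\le\epsilon\}$, with $\epsilon\le1$, the difference is at most $C\epsilon\one_{\{|Y'|\le R+1\}}$, and Lemma~\ref{anti} applies. Consequently
\begin{equation}\label{micro}
 \sqrt n\,\E[\zeta(Y')U]\longrightarrow\int u(f)\,P\big[(\zeta(x+f)-\zeta(x))e\big]\,\mu(\mathrm dx,\mathrm df).
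\end{equation}
Here we used \eqref{tight} and the fact that the integrand is continuous and bounded in absolute value by $CP(F\ge|x|-R)\le C/(1+x^2)$.

\emph{The scale $\delta$.} Since $\E(\Delta\wedge\sqrt n)\to0$,
\[
 \sqrt n\,\E[\zeta_\delta(T_{n+1})U]=\sqrt n\,\E\big[(\zeta_\delta(T_n+B/\sqrt n)-\zeta_\delta(T_n))U\big]+o(1).
\]
We have $|B|\le F(X_{n+1})$, and $\P(W=c\pm\delta)=0$ for small $\delta$. So the right side equals $\E[\zeta_\delta'(T_n)BU]+o(1)$, and
\begin{equation}\label{macro}
 \sqrt n\,\E[\zeta_\delta(T_{n+1})U]\longrightarrow\bar\theta\int u(f)\langle f,e\rangle\,\sigma_\delta(\mathrm df).
\end{equation}

\emph{Comparison.} The variable $\psi:=\zeta(Y')-\zeta_\delta(T_{n+1})$ is symmetric in $X_1,\ldots,X_{n+1}$ and bounded uniformly in $\delta$. For large $n$ it vanishes unless $|T_{n+1}-c|\le\delta$. By \eqref{flux}, the Cauchy--Schwarz inequality and \eqref{global},
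\[
 \limsup_n\sqrt n\,|\E\psi U|\le C\,\P(|W-c|\le\delta)^{1/2}+C\limsup_n\sqrt n\,\E[J;\,|T_n-c|\le2\delta].
\]
By \eqref{locJ}, this tends to $0$ with $\delta$. So \eqref{micro} and \eqref{macro} give
\begin{equation}\label{identity}
 \int u(f)\,P\big[(\zeta(x+f)-\zeta(x))e\big]\,\mu(\mathrm dx,\mathrm df)
 =\bar\theta\int u(f)\langle f,e\rangle\,\sigma(\mathrm df).
\end{equation}
By the Stone--Weierstrass theorem, \eqref{identity} extends to all $u\in C(K)$. For fixed $\mu$, it determines the signed measures $\langle f,e\rangle\sigma(\mathrm df)$ for all $e$, and hence it determines $\sigma$ on $K\setminus\{0\}$. Thus $\sigma_\delta$ converges. Its limiting mass $p$ is positive, because the distribution function of $W$ has a positive right derivative at $c$.

\emph{Solution of \eqref{identity}.} Disintegrate $\mu=\tilde\mu_f(\mathrm dx)\,\gamma(\mathrm df)$ and $\sigma=s(f)\,\gamma(\mathrm df)$, where $\gamma$ is the sum of $\sigma$ and the $K$-marginal of $(1+x^2)^{-1}\mu$. Put
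\[
 M_f(y):=\int(\zeta(x+y)-\zeta(x))\,\tilde\mu_f(\mathrm dx)-s(f)\,\bar\theta\,y .
\]
Let $\theta$ run through the piecewise linear functions in $C_c(\R)$ with rational data. Let $e$ run through the centred indicators of a countable algebra generating the $\sigma$-field induced by $\cF$. By \eqref{identity}, for $\gamma$-almost every $f$ we have $P[(M_f\circ f)e]=0$ for all these $\theta$ and $e$. Each $f\in K$ has a version measurable for that $\sigma$-field, so $M_f\circ f$ is almost surely constant.

Being continuous, $M_f$ is therefore constant on the support of $f(X_1)$. For support points $a<b$, this says
\[
 \int\theta(y)\big(\tilde\mu_f(]y-b,y-a])-s(f)(b-a)\big)\dd y=0
\]
for all our $\theta$. By right continuity, $\tilde\mu_f(]y,y+b-a])=s(f)(b-a)$ for every $y$. In other words, a distribution function of $\tilde\mu_f$ minus $s(f)y$ has period $b-a$. The periods of a right continuous function form a closed group, which therefore contains $\Gamma_f$. In particular $\tilde\mu_f=0$ where $s(f)=0$. Elsewhere, $\mu_f:=\tilde\mu_f/s(f)$ satisfies \eqref{period}.
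\end{proof}

We can now prove Theorem~\ref{local}. If $\nu$-almost every $f$ is non-lattice, Lemma~\ref{structure} shows that $\mu_{n,1}^{t_n}\to\mathrm dx\otimes\sigma$ vaguely whenever $t_n\to c$. This gives \eqref{llt} if $\sqrt n\,|I_n|$ has a finite positive limit. By passing to subsequences, it remains to treat $\sqrt n\,|I_n|\to\infty$, with no lattice assumption.

By \eqref{period}, $|\mu_f(I)-|I||\le d(f)$ for every bounded interval $I$. With $F^*:=F(X_1)+F(X_2)$,
\[
 2\|f\|^2=\E(f(X_1)-f(X_2))^2\le\E[(F^*)^2;\,F^*\ge d(f)].
\]
So $d(f)$ is bounded on $\{\|f\|\ge\kappa\}$ for every $\kappa>0$. Let $u\in C(K)$ be nonnegative and vanish near $0$. For every $L>0$ and every sequence $t_n\to c$, Lemma~\ref{structure} and the portmanteau theorem give
\[
 \limsup_n\Big|\int_{]0,L]\times K}u\dd\mu_{n,1}^{t_n}-L\int u\dd\sigma\Big|\le C_u,
\]
where $C_u$ does not depend on $L$ or $(t_n)$. Since $(t_n)$ is arbitrary, the bound is uniform for $t_n$ in the closure of $I_n$. Cut $I_n$ into intervals of length $L/\sqrt n$ and a remainder, which is negligible by Lemma~\ref{anti}. Letting $n\to\infty$ and then $L\to\infty$ gives
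\[
 |I_n|^{-1}\E[u(\hf_n);\,T_n\in I_n]\to\int u\dd\sigma .
\]
This extends to all $u\in C(K)$, because $\omega(0+)=0$ and $\sigma(\{0\})=0$. \qed

\subsection{Proof of Theorem \ref{main}}\label{proofmain}

Assertion \eqref{sigma} is part of Lemma~\ref{structure}. For the rest, it suffices to consider a sequence of pairs $(n,k)$ with $r\to0$, along which $n$ increases strictly and $k$ is constant or tends to infinity.

\emph{Situations {\rm(i)} and {\rm(ii)}.} Here \eqref{llt} holds whenever $\liminf|I_n|/r>0$, and this is the only use we make of (i) or (ii). In particular, $\mu_{n,k}^t\to\mathrm dx\otimes\sigma$ vaguely if $t\to c$.

Let $t\to c$, and let $b_0,\ldots,b_k\in[0,\infty]$ have minimum $0$. All these numbers may depend on $(n,k)$. Put
\[
 M(f):=\max_{0\le\ell\le k}\Big(\frac{S_\ell(f)}{\sqrt k}-b_\ell\Big),\qquad
 E:=\bigcup_{\ell=0}^k\{T_{n+\ell}>t+rb_\ell\}.
\]
We claim that
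\begin{equation}\label{cross}
 \P(E)-\P(T_n>t)=r\int\E M(f)\,\sigma(\mathrm df)+o(r).
\end{equation}
Let $Y:=(T_n-t)/r$, and define $M'$ like $M(f)$ but with $S_{n,n+\ell}(\hf_n)$ in place of $S_\ell(f)$. Fix $\epsilon\in{]0,1[}$. Let $\zeta_+$ and $\zeta_-$ be the distribution functions of the uniform laws on $[-2\epsilon,-\epsilon]$ and $[\epsilon,2\epsilon]$. The inequalities
\begin{equation}\label{sandwich}
 \zeta_-(Y+M')\le\one_E\le\zeta_+(Y+M')
\end{equation}
hold if $\Delta\le\epsilon$. For fixed $\delta$, they eventually also hold if $|T_n-c|>\delta$, unless $\max_m|T_m-T_n|$ or $\max_m\|S_{n,m}\|_\cF/\sqrt n$ exceeds $\delta/2$. By \eqref{doob}, \eqref{global} and \eqref{locD}, they therefore fail with probability $o(r)$.

By independence,
\[
 \frac{\E\zeta_\pm(Y+M')-\P(Y>0)}r=\int\big(\E\zeta_\pm(x+M(f))-\one_{\{x>0\}}\big)\,\mu_{n,k}^t(\mathrm dx,\mathrm df).
\]
Doob's inequality gives $\E M(f)^2\le4\|f\|^2$ and $\E|M(f)-M(g)|\le2\|f-g\|$. So the integrands are bounded in absolute value by $C/(1+x^2)$, and the functions $(x,f)\mapsto\E\zeta_\pm(x+M(f))$ are Lipschitz, uniformly along our sequence. By vague convergence and \eqref{tight}, we may replace $\mu_{n,k}^t$ by $\mathrm dx\otimes\sigma$ with an error $o(1)$. The integral then equals $\int(\E M(f)\pm3\epsilon/2)\,\sigma(\mathrm df)$. Using \eqref{sandwich} and letting $\epsilon\downarrow0$ proves \eqref{cross}.

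Apply \eqref{cross} with $t=c_{n+\ell}$, with $b_\ell=0$, and with all other $b_j$ infinite. This gives $\alpha_{n+\ell}=\P(T_n>c_{n+\ell})+o(r)$. The estimate is uniform in $\ell\le k$, since $\ell$ may depend on $(n,k)$.

Now put $t:=\min_{0\le\ell\le k}c_{n+\ell}$ and $b_\ell:=(c_{n+\ell}-t)/r$, so that $\P(E)=\alpha_{n,k}$. Applying \eqref{llt} to $]t-r,c_{n+\ell}]$ and to $]t-r,t]$, we obtain
\begin{equation}\label{levels}
 \alpha_{n+\ell}=\P(T_n>t)-pr\big(b_\ell+\epsilon_\ell(1+b_\ell)\big),\qquad
 \epsilon^*:=\max_\ell|\epsilon_\ell|\to0 .
\end{equation}
Hence the maximum in \eqref{general} is $\P(T_n>t)+pr\tilde M(f)$, where $\tilde M(f)$ is defined like $M(f)$ with $b_\ell+\epsilon_\ell(1+b_\ell)$ in place of $b_\ell$.

Let $S^*:=\max_{\ell\le k}|S_\ell(f)|/\sqrt k$. If $\epsilon^*\le1/2$, comparison with an index where $b_\ell=0$ shows that both $M(f)$ and $\tilde M(f)$ are attained at indices with $b_\ell\le4S^*+2$. Thus $|M(f)-\tilde M(f)|\le\epsilon^*(4S^*+3)$. Since $\E S^*\le2\|F\|$, \eqref{cross} yields \eqref{general}.

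\emph{Situation {\rm(iii)}.} By the above, we may assume that $k$ is constant and that $f_0$ is lattice with span $d$. Let $q_n(y):=\P(S_n(f_0)>y)$ and $y_\ell:=c_{n+\ell}\sqrt{n+\ell}$. Given $X_{n+1},\ldots,X_{n+k}$, the $k+1$ rejection events are nested. Therefore
\[
 \alpha_{n,k}=\E\max_{0\le\ell\le k}q_n(y_\ell-S_\ell(f_0)),\qquad
 \alpha_{n+\ell}=\E q_n(y_\ell-S_\ell(f_0)).
\]
Gnedenko's local limit theorem \cite[Chapter~VII]{Petrov} states that $\sqrt n\,\P(S_n(f_0)=y)-d\,\phi(y/\sqrt n)\to0$, uniformly on the lattice carrying $S_n(f_0)$. For $s-s'\in d\mathbb Z$ it gives
\[
 \sqrt n\,\big(q_n(y_\ell-s)-q_n(y_\ell-s')\big)\to\phi(c)(s-s'),
\]
and the left side is bounded in absolute value by $C|s-s'|$. Insert independent copies of $S_\ell(f_0)$ for $s$ and $s'$, and integrate out $s'$. By dominated convergence,
\[
 \sqrt n\,\big(q_n(y_\ell-S_\ell(f_0))-\alpha_{n+\ell}\big)\to\phi(c)S_\ell(f_0)\quad\text{in }L^1 .
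\]
This proves \eqref{general}.

\emph{Formulas \eqref{kac} and \eqref{large}.} Either additional assumption implies $\max_{\ell\le k}|\alpha_{n+\ell}-\alpha_n|=o(r)$. For the second assumption this follows from \eqref{levels}, because then $\max_\ell b_\ell\to0$. Also $\alpha_n\to\alpha>0$. So \eqref{kac} follows from \eqref{general} and Kac's identity \cite{Kac}
\[
 \E\max_{0\le\ell\le k}S_\ell(f)=\sum_{\ell=1}^k\frac1\ell\,\E(S_\ell(f))_+ .
\]
Finally, $\E(S_\ell(f))_+/\sqrt\ell$ is at most $\|F\|$ and tends to $\|f\|/\sqrt{2\pi}$. Dominated convergence and $\sum_{\ell\le k}\ell^{-1/2}\sim2\sqrt k$ give \eqref{large}. \qed

\subsection{Proof of Lemma \ref{KS}}\label{proofKS}

We are in case (C). It suffices to show, for one choice of $\hf_n$, that every limit point $\mu$ in Lemma~\ref{structure} equals $\mathrm dx\otimes\sigma$. Then \eqref{llt} holds whenever $\liminf\sqrt n\,|I_n|>0$, and the proof for situation (ii) applies.

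In terms of the order statistics, $Z_n$ is the largest of the numbers $i-nX_{(i)}$ and, in the two-sided case, $nX_{(i)}-i+1$. These numbers are almost surely distinct. According to the type of the largest one, choose $\hf_n=f_t$ or $\hf_n=-f_t$ satisfying \eqref{argmax}, with $t$ within $n^{-2}$ of the corresponding $X_{(i)}$.

Let $g\ge0$ be continuous with compact support in $\R\times\{f_t:2\kappa<t<1-2\kappa\}$ for some $\kappa>0$, and fix $s>0$. Take a smooth $\beta:[0,1]\to[0,1]$ with $\beta(0)=\beta(1)=0$ and $\beta=1$ on $[\kappa,1-\kappa]$. For large $n$, the map $x\mapsto x-s\beta(x)/n$ is an increasing diffeomorphism of $[0,1]$. We mark by a star the statistics of the transformed sample. With $Y:=\sqrt n\,(T_n-t_n)$, a change of variables gives
\[
 \E g(Y,\hf_n)=\E[g(Y^*,\hf_n^*)L],\qquad L:=\prod_{i\le n}\big(1-s\beta'(X_i)/n\big).
\]
Since $\int\beta'=0$, we have $\E(L-1)^2=O(1/n)$. By Lemma~\ref{anti} and the Cauchy--Schwarz inequality, $\sqrt n\,\E[|L-1|;\,|Y|\le R]\to0$ for every $R$.

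The transformation raises each $i-nX_{(i)}$ by at most $s$, and by exactly $s$ if $X_{(i)}\in[\kappa,1-\kappa]$. It raises none of the $nX_{(i)}-i+1$. So on the event $g(Y+s,\hf_n)>0$ we have $Y^*=Y+s$, and $\|\hf_n^*-\hf_n\|\to0$ uniformly. Multiplying by $\sqrt n$ and passing to the limit, we get
\[
 \int g(x,f)\dd\mu\ge\int g(x+s,f)\dd\mu .
\]
The same holds for all translates of $g$, so the right side is a nonincreasing function of $s\in\R$. It has period $1$ by \eqref{period}, since $d(f_t)=1$. Hence it is constant. Averaging over $s\in[0,1]$ and using \eqref{period} again, we find $\int g\dd\mu=\iint g\dd x\dd\sigma$. The functions $-f_t$ are treated in the same way, with the map $x\mapsto x+s\beta(x)/n$. \qed

\end{document}
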